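# The Exact Sample Complexity of Multi-Reward Multi-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many transitions are needed, at high confidence, to evaluate several policies on several reward sets from one trajectory of an unknown discounted MDP. Russo and Pacchiano (2025) placed the $(\epsilon,\delta)$-PAC complexity of this problem between $T^\star_\epsilon\log(1/\delta)$ and $4U^\star_\epsilon\log(1/\delta)$ as $\delta\to0$. We prove that it equals $C^\star_\epsilon\log(1/\delta)+O(\log^{5/6}(1/\delta))$, where $C^\star_\epsilon$ is defined through *pairs* of alternative models. This holds for every communicating MDP, every accuracy and arbitrary reward sets, with no aperiodicity or uniqueness assumption. We also give an explicit convex relaxation. When $\epsilon$ is small compared with the value spans, it is within a factor $76$ of $C^\star_\epsilon$, for any number of states and any horizon. Its $\epsilon^{-2}$ coefficient is exact as $\epsilon\to0$. Both earlier bounds can be loose by arbitrarily large factors.

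## 1 Introduction

This paper concerns an agent that must estimate the values of several target policies, each under many rewards and at every state. The agent moves along a single trajectory of an unknown Markov Decision Process (MDP). It chooses its own actions, and should stop as soon as all its estimates are $\epsilon$-accurate with probability $1-\delta$.

Russo and Pacchiano (2025), henceforth RP, introduced this problem. They proved an asymptotic lower bound $T^\star_\epsilon\log(1/\delta)$. They also showed that the algorithm MR-NaS asymptotically needs at most $4U^\star_\epsilon\log(1/\delta)$ samples, where $U^\star_\epsilon$ is a convex relaxation of $T^\star_\epsilon$. Two questions remained. Is the lower bound tight up to a constant, as they expected? And how much does the relaxation lose?

We answer both by identifying the optimal constant. A learner can stop once one answer is accurate for all plausible models. In the supremum norm, such an answer exists exactly when no *two* plausible models have values more than $2\epsilon$ apart. This leads to a characteristic time $C^\star_\epsilon$ based on pairs of models. Our main result, Theorems 4.3 and 5.1 together, is

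$$
\inf_{(\epsilon,\delta)\text{-PAC algorithms}}\mathbb E[\tau]=C^\star_\epsilon\log(1/\delta)+O\big(\log^{5/6}(1/\delta)\big).
$$

A single algorithm attains this on every communicating MDP.

We then make $C^\star_\epsilon$ explicit (Theorem 4.4). Suppose that each target policy has a reward whose value function has span at least $4\epsilon/\gamma$. Then, up to universal constants,

$$
C^\star_\epsilon\asymp\inf_{\omega}\ \sup_{\pi,r}\ \max_x\left[\frac{\gamma^2}{\epsilon^2}\sum_s\frac{G^\pi(x,s)^2\,\mathrm{Var}^\pi_s(V^\pi_r)}{\omega(s,\pi(s))}+\frac{\gamma}{\epsilon}\,\frac{G^\pi(x,x)\,\mathrm{sp}(V^\pi_r)}{\omega(x,\pi(x))}\right],
$$

where $G^\pi=(I-\gamma P^\pi)^{-1}$ and $\omega$ ranges over stationary state-action distributions. The right side is a convex program. It lowers the worst-case horizon dependence of RP's guarantee from $(1-\gamma)^{-4}$ to $(1-\gamma)^{-3}$.

Finally, we show that RP's lower bound is tight up to a universal constant under a similar span condition, but not under their own hypotheses.

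## 2 Related Work

Our starting point is RP. Their method descends from Track-and-Stop (Garivier & Kaufmann, 2016), Navigate-and-Stop (Al Marjani et al., 2021) and its multi-reward version (Russo & Vannella, 2024). Other work designs behavior policies for the mean squared error (Mukherjee et al., 2022), or evaluates many policies in linear bandits (Dragazis et al., 2026).

In bandits, exact constants are known for problems with several correct answers (Degenne & Koolen, 2019), for fixed-width estimation of a treatment effect (Deep et al., 2024), and for infinite answer sets (Poiani et al., 2026). The last paper is the closest to our main result, and the principle of certifying the easiest correct answer comes from this line of work. It assumes directly sampled arms, parameters away from the boundary, and a finite-dimensional answer space. Here samples require navigation, transition probabilities may vanish, and the answer is indexed by an arbitrary reward set.

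In MDPs, Ariu et al. (2026) obtain the exact constant for testing a policy's value against a threshold, given a generative model and a fixed allocation. They also discuss extending their reformulation to evaluation. Kone and Jamieson (2026) treat best policy identification in episodic MDPs. Wang (2026) proves worst-case rates for average-reward identification from one trajectory. As in our lower bound, that analysis covers visit counts by a balanced flow.

With equally many generative samples at every state, resolvent-weighted variances are known to govern the error of policy evaluation (Pananjady & Wainwright, 2021; Khamaru et al., 2021), and have been used for early stopping (Khamaru et al., 2022). Our variance term is their counterpart for unequal counts. Theorem 4.4 adds a two-sided bound for arbitrary counts, with universal constants. Its proof uses the total-variance argument (Azar et al., 2013) and a transportation inequality of the kind used by Talebi and Maillard (2018). The use of hardest pairs in functional estimation is classical (Donoho & Liu, 1991).

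## 3 Problem Setting

### 3.1 Markov Decision Processes

**Discounted MDPs.** Fix $S$ states, $A$ actions and a discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. We identify an MDP with its transition kernel $P$. The agent knows a finite set $\Pi$ of deterministic policies and, for each $\pi\in\Pi$, a nonempty reward set $\mathcal R_\pi\subseteq[0,1]^S$. We write

$$
P^\pi(s,s')=P(s'|s,\pi(s)),\qquad G^\pi=(I-\gamma P^\pi)^{-1},\qquad V^\pi_{P,r}=G^\pi r,
$$

and drop $P$ when it is clear. Suprema over $(\pi,r)$ range over $\pi\in\Pi$ and $r\in\mathcal R_\pi$.

For $f\in\mathbb R^S$, let $\mathrm{sp}(f)=\max f-\min f$, and let $\mathrm{Var}^\pi_s(f)$ be its variance under $P^\pi(s,\cdot)$. RP's value deviation is $\rho^\pi_r(s,s')=V^\pi_r(s')-(P^\pi V^\pi_r)(s)$.

**Allocations.** We assume only that the true kernel is communicating. Let $\Omega(P)$ be the set of strictly positive probability vectors $\omega$ on state-action pairs such that

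$$
\textstyle\sum_a\omega(s,a)=\sum_{s',a'}P(s|s',a')\,\omega(s',a')\qquad\text{for all }s.
$$

These are the stationary distributions $\omega_b$ of the stationary policies $b$ that give every action positive probability. We write $\omega_{\rm u}$ for that of the uniform policy. For any function $F(\omega;P)$, put $F^\star(P)=\inf_{\omega\in\Omega(P)}F(\omega;P)$.

**Distances.** For weights $n(s,a)\ge0$, define

$$
D_n(P,Q)=\sum_{s,a}n(s,a)\,\mathrm{KL}\big(P(\cdot|s,a),Q(\cdot|s,a)\big),\qquad
d(Q,Q')=\sup_{\pi,r}\|V^\pi_{Q,r}-V^\pi_{Q',r}\|_\infty .
$$

We use the conventions $0\cdot\infty=0$, $\inf\emptyset=\infty$ and $1/\infty=0$.

### 3.2 Online Multi-Reward Multi-Policy Evaluation

A possibly randomized algorithm starts at an arbitrary fixed state and chooses actions adaptively. It stops after $\tau$ transitions and returns estimates $\hat V^\pi_r$. We write $N_t(s,a)$ and $N_t(s,a,s')$ for the counts after $t$ transitions. The empirical kernel is $P_t$, with unvisited rows set to uniform. Throughout, $\delta\in(0,1/2)$ and $L=\log(1/\delta)$.

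**Definition 3.1.** An algorithm is $(\epsilon,\delta)$-PAC if, under every communicating $P$, it stops almost surely and $\sup_{\pi,r}\|\hat V^\pi_r-V^\pi_{P,r}\|_\infty\le\epsilon$ with probability at least $1-\delta$.

**Earlier guarantees.** RP's two rates are given by

$$
T_\epsilon(n;P)^{-1}=\inf_{Q:\,d(P,Q)>2\epsilon}D_n(P,Q),\qquad
U_\epsilon(n;P)=\sup_{\pi,r}\max_s\frac{\gamma^2H^2\|\rho^\pi_r(s,\cdot)\|_\infty^2}{2\epsilon^2\,n(s,\pi(s))}.
$$

Their Theorem 4.4 gives $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T^\star_\epsilon$. Their Theorem 5.2 gives $\limsup_{\delta\to0}\mathbb E[\tau]/L\le4U^\star_\epsilon$ for MR-NaS. They assume aperiodicity under the uniform policy, that every state $s$ has some $(\pi,r)$ with $\|\rho^\pi_r(s,\cdot)\|_\infty>2\epsilon/\gamma$, and, for the upper bound, a unique positive optimal allocation. We need none of these assumptions.

## 4 Minimal Sample Complexity through Confusing Pairs

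We first define the characteristic time, then prove that it is a lower bound, and then approximate it by a convex function. The proofs are in Appendix B.

### 4.1 Set of Confusing Pairs

Call a pair of kernels $(Q,Q')$ *confusing* if $d(Q,Q')>2\epsilon$. No answer is $\epsilon$-accurate for both members, so the data must rule out at least one. Accordingly, define

$$
I_\epsilon(n;P)=\inf_{d(Q,Q')>2\epsilon}\max\{D_n(P,Q),D_n(P,Q')\},\qquad C_\epsilon(n;P)=\frac1{I_\epsilon(n;P)}.
$$

The *characteristic time* is $C^\star_\epsilon(P)$. The functions $C_\epsilon$, $T_\epsilon$ and $U_\epsilon$ are nonincreasing in $n$ and homogeneous of degree $-1$.

Let $\mathcal K(n;P)=\{Q:D_n(P,Q)\le1\}$. The *midpoint estimates* of a set $\mathcal K$ of kernels are

$$
\hat V^\pi_r(s)=\tfrac12\Big(\sup_{Q\in\mathcal K}V^\pi_{Q,r}(s)+\inf_{Q\in\mathcal K}V^\pi_{Q,r}(s)\Big).
$$

**Proposition 4.1.** *For every kernel $P$, all $n>0$ and all $\epsilon>0$:*

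1. *$T_\epsilon\le C_\epsilon\le T_{\epsilon/2}\le4U_\epsilon$.*
2. *If $C_\epsilon(n;P)<1$, then $\mathcal K(n;P)$ has $d$-diameter at most $2\epsilon$, and its midpoint estimates are $\epsilon$-accurate for all its members.*
3. *If $T_{\epsilon/2}(n;P)<1$, then the values of $P$ are $\epsilon$-accurate for all members of $\mathcal K(n;P)$.*

If no confusing pair exists, the midpoint estimates of the set of all kernels are correct without data. We exclude this trivial case in Theorems 4.3 and 5.1. Then $0<C^\star_\epsilon(P)<\infty$.

### 4.2 Sample Complexity Lower Bound

The usual change of measure constrains expected visit counts. That is not enough here, because the member of a pair that gets ruled out may depend on the trajectory. We instead change measure separately for each possible table of counts.

**Lemma 4.2.** *For every $(\epsilon,\delta)$-PAC algorithm, kernel $P$, integer $t\ge0$ and real $z$,*

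$$
\mathbb P_P\big(\tau\le t,\ I_\epsilon(N_\tau;P_\tau)\le z\big)\le2(t+1)^{S^2A}e^{z-L}.
$$

So, whatever its sampling rule, a correct algorithm must wait until $I_\epsilon(N_t;P_t)$ is close to $L$. This statistic cannot grow much faster than $t/C^\star_\epsilon$, which gives the lower bound.

**Theorem 4.3.** *Let $P$ be communicating. As $\delta\to0$, every $(\epsilon,\delta)$-PAC algorithm satisfies*

$$
\mathbb P_P\big(\tau\le C^\star_\epsilon(P)L-L^{2/3}\big)=O\big(e^{-cL^{1/5}}\big),\qquad
\mathbb E_P[\tau]\ge C^\star_\epsilon(P)L-O(L^{2/3}).
$$

*Here $c>0$ and the implicit constants depend on the instance and on $\epsilon$, but not on $\delta$ or the algorithm.*

The proof uses correctness only on kernels with all entries positive. It therefore also covers algorithms that are correct only on aperiodic MDPs.

### 4.3 A Tight Relaxed Characteristic Time

Computing $C_\epsilon$ involves a non-convex problem. To approximate it, define for $n>0$

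$$
v_{\pi,r}(n)=\gamma^2\max_x\sum_s\frac{G^\pi(x,s)^2\,\mathrm{Var}^\pi_s(V^\pi_r)}{n(s,\pi(s))},\qquad
\kappa_\pi(n)=\max_s\frac{G^\pi(s,s)}{n(s,\pi(s))},\qquad
\sigma_\pi=\sup_{r\in\mathcal R_\pi}\mathrm{sp}(V^\pi_r).
$$

Put $v_\pi=\sup_rv_{\pi,r}$, $v=\max_\pi v_\pi$, $\kappa=\max_\pi\kappa_\pi$ and $\sigma_{\min}=\min_\pi\sigma_\pi$. Our relaxation is

$$
B_\epsilon(n;P)=\max_{\pi\in\Pi}\left[\Big(\frac{\sqrt{2v_\pi(n)}}{\epsilon}+2\sqrt{\kappa_\pi(n)}\Big)^2+\Big(4+\frac{2\gamma\sigma_\pi}{\epsilon}\Big)\kappa_\pi(n)\right].
$$

The term $v_\pi$ accounts for small changes spread over many rows of $P$. The term $\sigma_\pi\kappa_\pi$ accounts for a rare jump, added to one row, toward a state of extreme value.

**Theorem 4.4.** *For every kernel $P$ and every $\epsilon>0$, the function $B_\epsilon(\cdot;P)$ is convex, and for all $n>0$,*

$$
C_\epsilon\le T_{\epsilon/2}\le B_\epsilon\le76\max\{C_\epsilon,\kappa\}.
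$$

*For communicating $P$, it follows that $B^\star_\epsilon\le76(C^\star_\epsilon+\kappa^\star)$, where $\kappa^\star$ does not depend on $\epsilon$. If $\gamma\sigma_{\min}\ge4\epsilon$, then $\kappa\le C_\epsilon$, and hence*

$$
C^\star_\epsilon\le B^\star_\epsilon\le76\,C^\star_\epsilon .
$$

The idea of the proof is that any correct algorithm must exclude rare jumps, which forces $\kappa$ to be small. Once $\kappa$ is small, the nonlinear part of the value perturbation is a contraction in a suitable norm (Lemma B.1). Linearizing the value then loses only a universal constant.

**Scaling.** We can now measure both gaps left by RP.

**Corollary 4.5.** *Let $P$ be communicating.*

1. *As $\epsilon\to0$, both $\epsilon^2C^\star_\epsilon$ and $\epsilon^2B^\star_\epsilon$ tend to $2v^\star$, while $\epsilon^2T^\star_\epsilon$ tends to $v^\star/2$.*
2. *If $\gamma\sigma_{\min}\ge8\epsilon$, then $C^\star_\epsilon\le304\,T^\star_\epsilon$.*
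3. *If $\gamma\sigma_{\min}\ge4\epsilon$, then for all $\omega>0$,*

$$
B_\epsilon(\omega;P)\le\max_{\pi,s}\frac{6H^2\sigma_\pi}{\epsilon^2\,\omega(s,\pi(s))}\le\frac{12}{\gamma^2\sigma_{\min}}\cdot4U_\epsilon(\omega;P).
$$

When $v^\star>0$, RP's lower bound is thus asymptotically one quarter of the true complexity. On every instance covered by part 3, their upper bound exceeds the true complexity by a factor of at least $\gamma^2\sigma_{\min}/12$, which can be of order $H$. Since $\sigma_\pi\le H$, part 3 also gives the $H^3$ scaling.

#### 4.3.1 Convex Reward Sets and Reward-Free Evaluation

For finite reward sets, $B_\epsilon$ can be evaluated in polynomial time. The same is true for polytopes given by their vertices, since $v_{\pi,r}$ and $\mathrm{sp}(V^\pi_r)$ are convex in $r$.

In the reward-free case $\mathcal R_\pi=[0,1]^S$, we have $\sigma_\pi=\frac12\max_{x,x'}\|G^\pi(x,\cdot)-G^\pi(x',\cdot)\|_1$. To handle $v_\pi$, let $p_s$ be the column vector $P(\cdot|s,\pi(s))$, and set

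$$
\Sigma^\pi_x(n)=\gamma^2\sum_s\frac{G^\pi(x,s)^2}{n(s,\pi(s))}\,(G^\pi)^\top\big(\mathrm{diag}(p_s)-p_sp_s^\top\big)G^\pi,
$$

$$
\bar v_\pi(n)=\tfrac14\max_x\ \max\big\{\langle\Sigma^\pi_x(n),X\rangle:\ X\succeq0,\ X_{ss}=1\text{ for all }s\big\}.
$$

**Corollary 4.6.** *In the reward-free case, let $\bar B_\epsilon$ be $B_\epsilon$ with $\bar v_\pi$ in place of $v_\pi$. Then $\bar B_\epsilon$ is convex, is evaluated by $S|\Pi|$ semidefinite programs, and satisfies $B_\epsilon\le\bar B_\epsilon\le1.58\,B_\epsilon$.*

## 5 Commit-and-Stop for Policy Evaluation

The algorithm takes a rate $F$ as input. The *exact* version uses $F=C_\epsilon$. The *relaxed* version uses $F=\min\{B_\epsilon,4U_\epsilon\}$, so its planning step consists of two convex programs. In the reward-free case, $\bar B_\epsilon$ may replace $B_\epsilon$.

**Sampling rule.** The function $I_\epsilon$ is an infimum of maxima of linear functions, so the usual concavity argument for averaging optimal allocations is unavailable. We instead commit to one allocation after a short pilot, as in the two-stage designs of Kiefer and Sacks (1963). This also removes the need for uniqueness.

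**Stopping rule.** We use the threshold $\beta_t=L+S^2A\log(t+1)$. By Lemma 4.2, the stopping rule of the exact version is optimal up to a logarithmic term in this threshold.

> **Algorithm 1 (Commit-and-Stop).** Set $\eta=L^{-1/6}$, $t_0=\lceil L^{5/6}\rceil$ and $t_1=t_0+\lceil L^2\rceil$.
>
> 1. Act uniformly for $t_0$ steps, and set $\tilde P=P_{t_0}$.
> 2. If $\tilde P$ is not communicating, let $b$ be uniform. Otherwise choose $\tilde\omega\in\Omega(\tilde P)$ with $F(\tilde\omega;\tilde P)\le(1+\eta)F^\star(\tilde P)$. Set $b(a|s)\propto\tilde\omega(s,a)+\eta\,\tilde\omega_{\rm u}(s,a)$, where $\tilde\omega_{\rm u}$ is the allocation of the uniform policy under $\tilde P$.
> 3. Follow $b$ until time $t_1$, and act uniformly afterwards.
>
> Stop at the first $t$ with $N_t>0$ entrywise and $\beta_tF(N_t;P_t)<1$. The exact version returns the midpoint estimates of $\mathcal K(N_t/\beta_t;P_t)$. The relaxed version returns the values of $P_t$.

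The following guarantee is proved in Appendix C.

**Theorem 5.1.** *Both versions are $(\epsilon,\delta)$-PAC for every $\delta$. For every communicating $P$, as $\delta\to0$,*

$$
\mathbb E_P[\tau]\le F^\star(P)\,L+O(L^{5/6}).
$$

*In particular, the exact version matches Theorem 4.3:*

$$
\lim_{\delta\to0}\frac{\mathbb E_P[\tau]}{\log(1/\delta)}=C^\star_\epsilon(P).
$$

The relaxed version attains $\min\{B^\star_\epsilon,4U^\star_\epsilon\}$. This is never worse than the guarantee of MR-NaS, and it is within a factor $76$ of optimal when $\gamma\sigma_{\min}\ge4\epsilon$.

## 6 Examples

**The earlier upper bound can be quadratically too large.** Take two states and two deterministic actions, *stay* and *switch*. Evaluate the policy that always stays, with $r=(1,0)$ and $\epsilon\le\gamma H/4$. Then $G^\pi=HI$, $v=0$ and $\sigma_\pi=\|\rho^\pi_r(s,\cdot)\|_\infty=H$. The supremum of $\min_s\omega(s,\text{stay})$ over $\Omega(P)$ is $1/2$. Hence

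$$
C^\star_\epsilon\le B^\star_\epsilon=2H\Big(8+\frac{2\gamma H}{\epsilon}\Big)\le\frac{8\gamma H^2}{\epsilon},\qquad\text{whereas}\qquad4U^\star_\epsilon=\Big(\frac{2\gamma H^2}{\epsilon}\Big)^2 .
$$

**The earlier lower bound can be arbitrarily too small.** Take states $(-,0,+)$, $\gamma=1/2$, $\epsilon=1/4$ and $p\in(0,1/2)$. Action *stay* keeps the state. Action *go* draws the next state from $(p,1-2p,p)$. Evaluate always-stay with reward $(0,0,1)$, and always-go with reward $(0,\frac12,1)$.

For always-stay, $\|\rho(s,\cdot)\|_\infty=2>2\epsilon/\gamma$ at every state, so the hypotheses of RP's lower bound hold. For always-go, the true value at $s$ is $r(s)+\frac12$, and under any kernel the value lies in $[r(s),r(s)+1]$. This policy therefore contributes no alternative to $T_\epsilon$. Applying $T_\epsilon\le U_\epsilon$ to always-stay alone, with $\omega(s,\text{stay})\to1/3$, gives $T^\star_\epsilon\le96$.

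Now define $Q^+$ and $Q^-$ by changing the rows $(+,\text{go})$ and $(-,\text{go})$. With probability $3/4$, the kernel $Q^\pm$ forces a move to state $\pm$, and otherwise it draws as before. Start always-go from $+$. Under $Q^\pm$, the mean reward after $k\ge1$ transitions is $\frac12\pm\frac12\mathbb P(\text{transition }k\text{ is forced})$, and this probability is at least $(3/4)^k$. So

$$
d(Q^+,Q^-)\ge\sum_{k\ge1}(3/8)^k=3/5>2\epsilon .
$$

Flow balance gives $\omega(\pm,\text{go})\le p$ for all $\omega\in\Omega(P)$. Thus $D_\omega(P,Q^\pm)\le2p\log4<3p$, and $C^\star_\epsilon\ge1/(3p)$. The ratio $C^\star_\epsilon/T^\star_\epsilon$ is unbounded even with $S$, $A$, $\gamma$ and $\epsilon$ fixed.

## 7 Conclusions

Confusing pairs give the exact high-confidence complexity of online multi-reward multi-policy evaluation. Under a span condition, an explicit convex program captures it up to a universal constant. Two limitations remain. We do not give an efficient method for computing $C_\epsilon$ itself. Also, the constant in the $O(L^{5/6})$ remainder depends on the instance, including its smallest positive transition probability, so the optimal complexity at moderate $\delta$ is not settled here.

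# Appendix

## A Additional Notation and Elementary Inequalities

Products and inequalities of vectors are entrywise, and $|n|=\sum_{s,a}n(s,a)$. We write $p_{\min}$ for the smallest positive entry of $P$. In B.2 and C, constants may depend on the instance and on $\epsilon$, but not on $\delta$ or on time. The constant $c>0$ may change from line to line.

The binary entropy satisfies $h_2(\xi)\le\xi\log(e/\xi)\le2\sqrt\xi$. We also use

$$
-\log(1-y)\le y+\frac{y^2}{2(1-y_0)}\qquad\text{for }y\le y_0,\ \ 0\le y_0<1. \tag{1}
$$

**Lemma A.1.** *Let $p,p',q$ be distributions on the states.*

1. *If $p\ge(1-\xi)p'$ with $\xi\in[0,1]$, then $\mathrm{KL}(p,q)\ge(1-\xi)\mathrm{KL}(p',q)-h_2(\xi)$.*
2. *If $\lambda=\mathrm{KL}(p,q)<\infty$, then $|\mathbb E_qf-\mathbb E_pf|\le\sqrt{2\lambda\mathrm{Var}_p(f)}+\lambda\,\mathrm{sp}(f)$ for all $f$.*

*Proof.* For part 1, we may assume $0<\xi<1$. Write $p=(1-\xi)p'+\xi p''$ for a distribution $p''$. Then

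$$
\mathrm{KL}(p,q)\ge(1-\xi)\,\mathbb E_{p'}\log\frac{(1-\xi)p'}{q}+\xi\,\mathbb E_{p''}\log\frac{\xi p''}{q},
$$

and the claim follows from $\mathrm{KL}(p'',q)\ge0$.

For part 2, let $g=f-\mathbb E_pf$ and $1/\theta=\mathrm{sp}(f)+z$ with $z>0$. The variational formula for KL and (1) give

$$
\lambda\ge\mathbb E_p\log(1-\theta g)-\log(1-\theta\,\mathbb E_qg)\ge-\frac{\theta\,\mathrm{Var}_p(f)}{2z}+\theta\,\mathbb E_qg .
$$

Thus $\mathbb E_qg\le\lambda\,\mathrm{sp}(f)+\lambda z+\mathrm{Var}_p(f)/(2z)$. Take the infimum over $z$, and repeat with $-f$. ∎

## B Theoretical Results

### B.1 Confusing Pairs: Proof of Proposition 4.1

If $d(P,Q)>2\epsilon$, then $(P,Q)$ is a confusing pair. This gives $T_\epsilon\le C_\epsilon$. Every confusing pair has a member at distance more than $\epsilon$ from $P$, which gives $C_\epsilon\le T_{\epsilon/2}$.

Directly from the definition of $T_{\epsilon/2}$,

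$$
d(P,Q)\le\epsilon\ \text{ for all }Q\in\mathcal K(n;P)\quad\Longrightarrow\quad T_{\epsilon/2}(n;P)\le1. \tag{2}
$$

Subtracting Bellman equations gives

$$
V^\pi_{Q,r}-V^\pi_{P,r}=\gamma(I-\gamma Q^\pi)^{-1}(Q^\pi-P^\pi)V^\pi_{P,r}. \tag{3}
$$

For $Q\in\mathcal K(n;P)$, Pinsker's inequality bounds entry $s$ of $|(Q^\pi-P^\pi)V^\pi_{P,r}|$ by $\|\rho^\pi_r(s,\cdot)\|_\infty\sqrt{2/n(s,\pi(s))}$. So $d(P,Q)\le\epsilon\sqrt{4U_\epsilon(n;P)}$. By (2) and homogeneity, $T_{\epsilon/2}\le4U_\epsilon$.

If $C_\epsilon(n;P)<1$, no confusing pair lies in $\mathcal K(n;P)$. Each coordinate $V^\pi_{Q,r}(s)$ then ranges within an interval of length at most $2\epsilon$, which proves part 2. Likewise, $T_{\epsilon/2}(n;P)<1$ excludes from $\mathcal K(n;P)$ every $Q$ with $d(P,Q)>\epsilon$, which proves part 3. ∎

**Positive pairs suffice.** By (3), $d(Q,Q')\le\gamma H^2\max_{s,a}\|Q(\cdot|s,a)-Q'(\cdot|s,a)\|_1$. So a confusing pair stays confusing when both members are mixed with the uniform kernel with a small weight $\xi$. This mixing raises $D_n(P,\cdot)$ by at most $-|n|\log(1-\xi)$. Hence the infimum defining $I_\epsilon$ may be restricted to kernels with all entries positive.

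One fixed positive confusing pair bounds $I_\epsilon(\omega;P)$ uniformly over kernels $P$ and probability vectors $\omega$. Together with $C_\epsilon\le4U_\epsilon$, this gives $0<C^\star_\epsilon<\infty$.

### B.2 Sample Complexity Lower Bound

**Proof of Lemma 4.2.** Fix a table $\nu(s,a,s')$ of counts with total at most $t$. Let $n$ be its row sums and $\hat P$ its empirical kernel. Suppose that $I_\epsilon(n;\hat P)\le z$. Given $z'>z$, choose a positive confusing pair with $D_n(\hat P,Q)\le z'$ and $D_n(\hat P,Q')\le z'$. Choose also a coordinate $(\pi,r,s)$ at which their values differ by more than $2\epsilon$.

Let $E$ be the event that the algorithm stops with table $\nu$. Then $E=E_Q\cup E_{Q'}$, where $E_Q$ is the part of $E$ on which the estimate at this coordinate is more than $\epsilon$ from the value under $Q$, and similarly for $Q'$.

The algorithm's own choices cancel from likelihood ratios, and $\hat P$ maximizes the likelihood of $\nu$. Therefore

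$$
\mathbb P_P(E_Q)=\mathbb P_Q(E_Q)\prod_{s,a,s'}\Big(\frac{P(s'|s,a)}{Q(s'|s,a)}\Big)^{\nu(s,a,s')}\le\delta\,e^{D_n(\hat P,Q)}\le\delta e^{z'}.
$$

The same holds for $Q'$. Let $z'\downarrow z$, and sum over the at most $(t+1)^{S^2A}$ tables. ∎

**Proof of Theorem 4.3.** Let $\bar t=\lfloor C^\star_\epsilon L-L^{2/3}\rfloor$ and $y=L^{3/5}$, with $L$ large. Continue sampling arbitrarily after $\tau$. By the maximal Azuma inequality, with probability $1-O(e^{-cL^{1/5}})$,

$$
|N_t(s,a,s')-N_t(s,a)P(s'|s,a)|\le y\qquad\text{for all }s,a,s'\text{ and all }t\le\bar t. \tag{4}
$$

Almost surely, no transition of probability zero occurs. Work on these events and fix $t\le\bar t$.

*Part 1: covering the counts by a stationary flow.* Define the linear map

$$
\textstyle(\partial n)(s)=\sum_an(s,a)-\sum_{s',a'}P(s|s',a')\,n(s',a').
$$

The numbers of arrivals at and departures from a state differ by at most one. So (4) gives $\|\partial N_t\|_\infty\le1+SAy$. The map $\partial$ is injective on $(\ker\partial)^\perp$, so the orthogonal projection $n^0$ of $N_t$ onto $\ker\partial$ satisfies $\|n^0-N_t\|_\infty=O(y)$.

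Set $m=n^0+Ky\,\omega_{\rm u}$. Since $\omega_{\rm u}>0$, a large enough constant $K$ gives

$$
y/p_{\min}\le m-N_t\le O(y).
$$

Then $m/|m|\in\Omega(P)$ and $|m|=t+O(y)$. By (4), we also have $m(s,a)P(s'|s,a)\ge N_t(s,a,s')$ for all $s,a,s'$.

*Part 2: bounding the statistic.* In each row, the last inequality says that $P\ge(N_t/m)P_t$. Apply Lemma A.1(1) with $\xi=1-N_t/m$, and multiply by $m$. Since $m-N_t\ge1$, we have

$$
m\,h_2(\xi)\le(m-N_t)\log(em)=O(y\log L).
$$

Summing over rows gives $D_{N_t}(P_t,Q)\le D_m(P,Q)+O(y\log L)$, uniformly in $Q$. Therefore, for large $L$,

$$
I_\epsilon(N_t;P_t)\le\frac{|m|}{C^\star_\epsilon}+O(y\log L)\le L-\frac{L^{2/3}}{2C^\star_\epsilon}.
$$

Apply Lemma 4.2 at time $\bar t$, with $z$ equal to the right side. The probability that (4) holds and $\tau\le\bar t$ is then $O(e^{-cL^{2/3}})$. This proves the first claim. The second follows from $\mathbb E[\tau]\ge\bar t\,\mathbb P(\tau>\bar t)$. ∎

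### B.3 Value Perturbations

In this subsection, fix $n>0$, a policy $\pi$ and a reward $r\in\mathcal R_\pi$. Write $\mathcal K=\mathcal K(n;P)$ and $n_s=n(s,\pi(s))$. We drop the superscript $\pi$, so $P$, $Q$ and $G$ are $S\times S$ matrices, $P_s$ is a row of $P$, and $V=Gr$. The kernels we construct agree with $P$ on all other actions.

Define the norm $\|u\|_G=\max_x\sum_sG(x,s)|u(s)|$, so that $\|Gu\|_\infty\le\|u\|_G$. The strong Markov property gives $G(x,s)\le G(s,s)$. Hence

$$
\textstyle\|u\|_G\le\kappa_\pi\sum_sn_s|u(s)|. \tag{5}
$$

For a kernel $Q=P+W$, put $u=\gamma WV_Q$. The Bellman equation gives

$$
V_Q-V=Gu,\qquad u=\gamma WV+\gamma WGu. \tag{6}
$$

**Lemma B.1 (contraction).** *For every vector $u$ and state $x$,*

$$
\textstyle\gamma^2\sum_sG(x,s)\,\mathrm{Var}_s(Gu)\le2\|Gu\|_\infty\|u\|_G. \tag{7}
$$

*Suppose also that $\chi,\psi\ge0$ satisfy $|W_sf|\le\sqrt{\chi_s\mathrm{Var}_s(f)}+\psi_s\,\mathrm{sp}(f)$ for all $s$ and $f$. Then*

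$$
\|\gamma WGu\|_G\le\big(\sqrt{2\|\chi\|_G}+2\|\psi\|_G\big)\|u\|_G .
$$

*Proof.* Let $f=Gu$, so that $\gamma Pf=f-u$. Entrywise,

$$
\gamma^2\mathrm{Var}(f)=\gamma^2P(f^2)-(f-u)^2\le-(I-\gamma P)(f^2)+2uf .
$$

Applying the nonnegative matrix $G$ bounds the left side of (7) by $2G(uf)(x)$, which proves (7). For the second claim, Cauchy–Schwarz and (7) give

$$
\textstyle\gamma\sum_sG(x,s)|W_sf|\le\sqrt{\|\chi\|_G}\,\sqrt{2\|f\|_\infty\|u\|_G}+2\|\psi\|_G\|f\|_\infty .
$$

Finally, use $\|f\|_\infty\le\|u\|_G$. ∎

**Lemma B.2 (radius).** *If $2\sqrt{\kappa_\pi}+2\kappa_\pi<1$, then every $Q\in\mathcal K$ satisfies*

$$
\|V_Q-V\|_\infty\le\frac{\sqrt{2v_\pi}+\gamma\sigma_\pi\kappa_\pi}{1-2\sqrt{\kappa_\pi}-2\kappa_\pi}.
$$

*Proof.* Let $\lambda_s=\mathrm{KL}(P_s,Q_s)$. Then $\sum_sn_s\lambda_s\le1$, so $\|\lambda\|_G\le\kappa_\pi$ by (5). Lemma A.1(2) and Cauchy–Schwarz give

$$
\|\gamma WV\|_G\le\max_x\gamma\sum_sG(x,s)\sqrt{2\lambda_s\mathrm{Var}_s(V)}+\gamma\sigma_\pi\kappa_\pi\le\sqrt{2v_\pi}+\gamma\sigma_\pi\kappa_\pi .
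$$

By Lemma A.1(2) again, Lemma B.1 applies with $\chi=2\lambda$ and $\psi=\lambda$. So (6) yields $\|u\|_G\le\|\gamma WV\|_G+(2\sqrt{\kappa_\pi}+2\kappa_\pi)\|u\|_G$. Rearrange, and use $\|V_Q-V\|_\infty\le\|u\|_G$. ∎

The next two lemmas show that both terms of the numerator are necessary.

**Lemma B.3 (jumps).** *$\operatorname{diam}\mathcal K\ge\gamma\sigma_\pi\kappa_\pi/(1+\kappa_\pi)$.*

*Proof.* Let $s$ attain $\kappa_\pi$, and put $g=G(s,s)$ and $p=1/(1+n_s)$. For a state $y$, replace $P_s$ by $(1-p)P_s+pe_y$. The KL divergence of this row is at most $-\log(1-p)\le1/n_s$, so the new kernel $Q$ lies in $\mathcal K$.

In (6), the vector $u$ is supported on $s$. Using $\gamma(PG)(s,s)=g-1$, we solve for $u(s)$ and obtain

$$
V_Q(s)-V(s)=g\,u(s)=\frac{\gamma pg\,\rho(s,y)}{1-p+p\,(g-\gamma G(y,s))}.
$$

The denominator lies in $(0,\,1-p+pg]$, and $pg/(1-p)=\kappa_\pi$. So the change has the sign of $\rho(s,y)$, and its magnitude is at least $\gamma|\rho(s,y)|\kappa_\pi/(1+\kappa_\pi)$.

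Take $y$ first to maximize $V$ and then to minimize it. The first deviation is nonnegative, the second is nonpositive, and they differ by $\mathrm{sp}(V)$. Taking the supremum over $r$ completes the proof. ∎

**Lemma B.4 (tilts).** *Suppose that $v_{\pi,r}>0$, and that $\alpha>0$ satisfies*

$$
\frac{\alpha^2}{2}+\frac{\alpha\gamma\sigma_\pi\kappa_\pi}{\sqrt{v_{\pi,r}}}\le1,\qquad\zeta:=\alpha\sqrt{2\kappa_\pi}<1 .
$$

*Then $\operatorname{diam}\mathcal K\ge2\alpha\sqrt{v_{\pi,r}}\,\big(1-\frac{\zeta^2}{1-\zeta^2}\big)$.*

*Proof.* Let $x$ attain the maximum in $v_{\pi,r}$. Define

$$
\theta_s=\frac{\alpha\gamma G(x,s)}{n_s\sqrt{v_{\pi,r}}},\qquad W(s,y)=\theta_sP(s,y)\rho(s,y),\qquad Q^\pm=P\pm W .
$$

The rows of $W$ sum to zero, and $|\theta_s\rho(s,y)|\le y_0:=\alpha\gamma\sigma_\pi\kappa_\pi/\sqrt{v_{\pi,r}}<1$. So $Q^\pm$ are kernels.

Put $\chi_s=\theta_s^2\mathrm{Var}_s(V)$, so that $\sum_sn_s\chi_s=\alpha^2$. By (1), $D_n(P,Q^\pm)\le\alpha^2/(2(1-y_0))\le1$. Hence $Q^\pm\in\mathcal K$.

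Since $W_sf=\theta_s\mathrm{Cov}_{P_s}(V,f)$, Lemma B.1 applies with this $\chi$ and with $\psi=0$. By (5), the operator $\gamma WG$ has norm at most $\zeta$ for $\|\cdot\|_G$. Put $u_1=\gamma WV$. Solving (6) by a Neumann series for $W$ and for $-W$ gives

$$
V_{Q^+}-V_{Q^-}=2G\sum_{k\ge0}(\gamma WG)^{2k}u_1 .
$$

Now $u_1(s)=\gamma\theta_s\mathrm{Var}_s(V)\ge0$. For any state $x'$, Cauchy–Schwarz gives

$$
(Gu_1)(x')=\frac{\alpha\gamma^2}{\sqrt{v_{\pi,r}}}\sum_s\frac{G(x',s)G(x,s)\mathrm{Var}_s(V)}{n_s}\le\alpha\sqrt{v_{\pi,r}},
$$

with equality at $x'=x$. So $\|u_1\|_G=(Gu_1)(x)=\alpha\sqrt{v_{\pi,r}}$. Evaluate the series at $x$, and bound its $k$-th term in absolute value by $\zeta^{2k}\|u_1\|_G$ for $k\ge1$. ∎

### B.4 Proof of Theorem 4.4

*Convexity.* Both $\sqrt{v_\pi}$ and $\sqrt{\kappa_\pi}$ are suprema of functions $(\sum_sc_s/n_s)^{1/2}$ with $c_s\ge0$. Each such function is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. Sums, squares and maxima of nonnegative convex functions are convex. Note also that $B_\epsilon$ and $\kappa$ are nonincreasing and homogeneous of degree $-1$.

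*The bound $T_{\epsilon/2}\le B_\epsilon$.* Suppose $B_\epsilon(n)\le1$, and fix $\pi$. Put

$$
X=\sqrt{2v_\pi}/\epsilon+2\sqrt{\kappa_\pi},\qquad Y=(2+\gamma\sigma_\pi/\epsilon)\kappa_\pi .
$$

Then $X^2+2Y\le1$, so $X+Y\le X+(1-X^2)/2\le1$. This rearranges to

$$
\sqrt{2v_\pi}+\gamma\sigma_\pi\kappa_\pi\le\epsilon\,(1-2\sqrt{\kappa_\pi}-2\kappa_\pi).
$$

The right side is positive because $8\kappa_\pi\le B_\epsilon\le1$. Lemma B.2 then gives $d(P,Q)\le\epsilon$ on $\mathcal K$. Conclude by (2) and homogeneity.

*The bound $B_\epsilon\le76\max\{C_\epsilon,\kappa\}$.* Suppose $\max\{C_\epsilon(n),\kappa(n)\}<1$, so that $\operatorname{diam}\mathcal K\le2\epsilon$. Lemma B.3 gives $\gamma\sigma_\pi\kappa_\pi\le4\epsilon$ for every $\pi$.

Suppose that $\sqrt{v_{\pi,r}}>4.2\epsilon$ for some $(\pi,r)$. Then Lemma B.4 applies with $\alpha=1/3$ and $\zeta^2\le2/9$. It gives $\operatorname{diam}\mathcal K\ge\frac23\cdot\frac57\sqrt{v_{\pi,r}}>2\epsilon$, a contradiction. Hence $\sqrt{2v_\pi}\le6\epsilon$ for every $\pi$, and

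$$
B_\epsilon(n)\le(6+2)^2+4+8=76 .
$$

Conclude by homogeneity.

*Consequences.* For $\omega,\omega'\in\Omega(P)$, let $n=C_\epsilon(\omega)\,\omega+\kappa(\omega')\,\omega'$. Then $\max\{C_\epsilon(n),\kappa(n)\}\le1$ and $n/|n|\in\Omega(P)$. So $B^\star_\epsilon\le76|n|=76(C_\epsilon(\omega)+\kappa(\omega'))$, and we take infima.

If $\gamma\sigma_{\min}\ge4\epsilon$ and $C_\epsilon(n)<1$, Lemma B.3 forces $\kappa(n)\le1$. By homogeneity, $\kappa\le C_\epsilon$. ∎

### B.5 Proofs of Corollaries 4.5 and 4.6

**Corollary 4.5, part 1.** For fixed $\omega$, we have $\epsilon^2B_\epsilon(\omega)\to2v(\omega)$. So $\limsup\epsilon^2B^\star_\epsilon\le2v^\star$. It remains to show $\liminf\epsilon^2C^\star_\epsilon\ge2v^\star$, and we may assume $v^\star>0$.

Fix $k>\liminf\epsilon^2C^\star_\epsilon$, $\xi>0$ and $\alpha\in(0,\sqrt2)$. Along a sequence $\epsilon\to0$, choose $\omega\in\Omega(P)$ with $C_\epsilon(\omega)<k/\epsilon^2$, and put $n=(k\omega+\xi\omega_{\rm u})/\epsilon^2$. Then

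$$
C_\epsilon(n)<1,\qquad\kappa(n)=O(\epsilon^2),\qquad v(n)\ge\epsilon^2v^\star/(k+\xi).
$$

Choose $(\pi,r)$ with $v_{\pi,r}(n)\ge\epsilon^2v^\star/(k+2\xi)$. Since $\kappa_\pi/\sqrt{v_{\pi,r}}=O(\epsilon)$, Lemma B.4 applies for small $\epsilon$ and gives

$$
2\epsilon\ge2\alpha\epsilon\sqrt{v^\star/(k+2\xi)}\,(1-o(1)).
$$

Thus $k+2\xi\ge\alpha^2v^\star$. Letting $\xi\to0$ and $\alpha\to\sqrt2$ gives $k\ge2v^\star$. The limit for $T^\star_\epsilon$ follows from $C_{2\epsilon}\le T_\epsilon\le B_{2\epsilon}$.

**Part 2.** By inspection, $B_\epsilon\le4B_{2\epsilon}$. Theorem 4.4 at accuracy $2\epsilon$ gives $C_\epsilon\le4B_{2\epsilon}\le304\,C_{2\epsilon}\le304\,T_\epsilon$.

**Part 3.** Let $m\in[0,H]$ be the midrange of $V^\pi_r$, and apply (7) to $u=r-(1-\gamma)m\mathbf 1$. Here $\|u\|_G\le H$ and $Gu=V^\pi_r-m\mathbf 1$, so the right side of (7) is at most $H\sigma_\pi$. Since $G(x,s)/n_s\le\kappa_\pi$, we obtain $v_\pi\le H\sigma_\pi\kappa_\pi$.

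Using $(a+b)^2\le2a^2+2b^2$ and $4\epsilon\le\gamma\sigma_\pi\le H$,

$$
B_\epsilon\le\max_\pi\Big[\frac{4v_\pi}{\epsilon^2}+\frac{5\gamma\sigma_\pi\kappa_\pi}{\epsilon}\Big]\le\max_\pi\frac{6H\sigma_\pi\kappa_\pi}{\epsilon^2}.
$$

The first inequality of part 3 follows from $G^\pi(s,s)\le H$. The second follows from $\|\rho^\pi_r(s,\cdot)\|_\infty\ge\mathrm{sp}(V^\pi_r)/2$, which holds at every $s$. ∎

**Corollary 4.6.** We have $v_\pi=\max_x\max_{r\in[0,1]^S}r^\top\Sigma^\pi_xr$, where $\Sigma^\pi_x\succeq0$ and $\Sigma^\pi_x\mathbf 1=0$. The maximum over $r$ is attained at a vertex $r=(\mathbf 1+z)/2$. So

$$
v_\pi=\tfrac14\max_x\max_{z\in\{\pm1\}^S}z^\top\Sigma^\pi_xz .
$$

Nesterov (1998) proved that, for $\Sigma\succeq0$, the maximum of $\langle\Sigma,X\rangle$ over $X\succeq0$ with unit diagonal lies between $\max_zz^\top\Sigma z$ and $\arcsin(1)<1.58$ times that value. Hence $v_\pi\le\bar v_\pi\le1.58\,v_\pi$, which gives the bounds on $\bar B_\epsilon$. Also, $\bar v_\pi$ is a supremum of functions $\sum_sc_s/n_s$ with $c_s\ge0$, so convexity follows as in B.4. ∎

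## C Analysis of Commit-and-Stop

Write $J=1/F$ and $\bar J(P)=1/F^\star(P)$. The function $J$ is nondecreasing and homogeneous of degree one in $n$. Call two kernels, or two distributions, *$\xi$-close* if each is at least $1-\xi$ times the other, entrywise.

### C.1 Continuity and Navigation

**Lemma C.1.** *There is a constant $K$ such that, for all positive probability vectors $\omega$, all $\xi\in(0,1)$ and all $\xi$-close kernels $P,P'$,*

$$
0<J(\omega;P)\le K,\qquad|J(\omega;P)-J(\omega;P')|\le K\sqrt\xi .
$$

*Proof.* Positivity holds because $F\le4U_\epsilon<\infty$.

For $F=C_\epsilon$, boundedness was shown in B.1. Lemma A.1(1) gives $I_\epsilon(\omega;P')\ge(1-\xi)I_\epsilon(\omega;P)-h_2(\xi)$, and the same holds with $P$ and $P'$ exchanged. This proves the claim.

For the relaxed rate, it suffices to treat $1/B_\epsilon$ and $1/U_\epsilon$ separately. By (3), the quantities $G^\pi$, $\sigma_\pi$, $\rho^\pi_r$ and $\mathrm{Var}^\pi_s(V^\pi_r)$ are bounded and Lipschitz in the kernel, uniformly in $r$.

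Let $w=\min_{\pi,s}\omega(s,\pi(s))$. Then $wv_\pi$ and $w\kappa_\pi$ are bounded, and they change by $O(\xi)$ between $P$ and $P'$. So $wB_\epsilon$ changes by $O(\sqrt\xi)$. Since $G^\pi(s,s)\ge1$, we also have $wB_\epsilon\ge8$. As $w\le1$, the claim follows for $1/B_\epsilon$. The same argument covers $\bar B_\epsilon$, because the feasible matrices $X$ are bounded.

In $U_\epsilon$, policies whose rewards are all constant contribute zero under every kernel. At least one other policy exists, since a confusing pair does. For each such policy, $r=V^\pi_r-\gamma P^\pi V^\pi_r$ gives

$$
\sup_r\|\rho^\pi_r(s,\cdot)\|_\infty\ge\sigma_\pi/2\ge\sup_r\mathrm{sp}(r)/4>0 .
$$

Hence $1/U_\epsilon$ is bounded and Lipschitz in the kernel, uniformly in $\omega$. ∎

**Lemma C.2.** *Let $P$ be communicating, and let $b$ give every action positive probability.*

1. *If $P'$ is $\xi$-close to $P$ with $\xi<1$, the allocation of $b$ under $P'$ is at least $(1-\xi)^{2S}\omega_b$.*
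2. *Put $h=S/(p_{\min}\min\omega_b)$. When $b$ is followed from any state, for all $(s,a)$ and $y>0$,*

$$
\mathbb P\big(N_t(s,a)<t\,\omega_b(s,a)-h-y\big)\le\exp\big(-y^2/(8th^2)\big).
$$

*Proof.* Part 1 is an entrywise perturbation bound in the manner of O'Cinneide (1993). By the Markov chain tree theorem, each stationary probability is a ratio of two polynomials in the transition probabilities. Both have nonnegative coefficients and are homogeneous of degree $S-1$, which gives the bound.

For part 2, let $P^b$ be the state chain, $\mu$ its stationary law, and $\tau_x$ the hitting time of $x$. Consider an edge $x\to x'$ of this chain. Its flow satisfies $\mu(x)P^b(x,x')\ge p_{\min}\min\omega_b$. Kac's return-time formula gives $1/\mu(x)\ge P^b(x,x')\,\mathbb E_{x'}[\tau_x]$. So $\mathbb E_{x'}[\tau_x]\le h/S$. Any two states are joined by a path of fewer than $S$ edges. Summing backwards along such a path shows that all mean hitting times are at most $h$.

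Let $f(x)=\mathbf 1\{x=s\}\,b(a|s)-\omega_b(s,a)$, which has mean zero under $\mu$. Let $g$ solve the Poisson equation $g-P^bg=f$. Optional stopping gives $|g(x')-g(x)|\le\mathbb E_{x'}[\tau_x]\le h$ for all $x,x'$. The variables

$$
\mathbf 1\{(s_k,a_k)=(s,a)\}-\omega_b(s,a)+g(s_{k+1})-g(s_k)
$$

are martingale differences bounded by $2h$. Their sum over $k\le t$ is within $h$ of $N_t(s,a)-t\,\omega_b(s,a)$. Azuma's inequality completes the proof. ∎

### C.2 Proof of Theorem 5.1

For the analysis, let the sampling rule run forever.

*Part 1: correctness.* We use the mixture argument of Jonsson et al. (2020). With $dq$ the uniform probability measure on the simplex, the process

$$
\Lambda_t=\prod_{s,a}\int\prod_{s'}\Big(\frac{q(s')}{P(s'|s,a)}\Big)^{N_t(s,a,s')}dq
$$

is a nonnegative supermartingale with $\Lambda_0=1$. For counts $\nu$ with total $k\ge1$,

$$
\int\prod_iq_i^{\nu_i}\,dq=\binom{k+S-1}{S-1}^{-1}\binom{k}{\nu}^{-1}\ge(k+1)^{-S}\prod_i(\nu_i/k)^{\nu_i},
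$$

because a multinomial probability is at most one. Hence $\log\Lambda_t\ge D_{N_t}(P_t,P)-S^2A\log(t+1)$.

By Ville's inequality, with probability at least $1-\delta$ we have $P\in\mathcal K(N_t/\beta_t;P_t)$ for all $t$. At stopping, $F(N_t/\beta_t;P_t)<1$. The exact version is then correct by Proposition 4.1(2). The relaxed version is correct by Proposition 4.1(3), since its rate satisfies $F\ge T_{\epsilon/2}$.

*Part 2: the pilot.* Realize the successive next states of each pair $(s,a)$ as an i.i.d. sequence. An empirical law whose entries are within $\xi p_{\min}$ of the true row is almost surely $\xi$-close to it. Hoeffding's inequality and a union bound over sample sizes give

$$
\mathbb P\big(\text{some row is not $\xi$-close at some sample size}\ge k\big)=O\big(\xi^{-2}e^{-ck\xi^2}\big). \tag{8}
$$

In Parts 2 to 4, take $L$ large and set $\xi=\eta^2=L^{-1/3}$. By Lemma C.2(2), the pilot visits every pair at least $ct_0$ times, except with probability $O(e^{-ct_0})$. By (8), with probability $1-O(e^{-cL^{1/6}})$,

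$$
P_t\text{ is $\xi$-close to }P\text{ for all }t\ge t_0. \tag{9}
$$

*Part 3: the chosen allocation.* Suppose that $\tilde P$ is $\xi$-close to $P$, an event determined by the pilot. Then $\tilde P$ has the same support as $P$, so it is communicating.

For each $\omega\in\Omega(P)$, Lemma C.2(1) gives $\omega'\in\Omega(\tilde P)$ with $\omega'\ge(1-\xi)^{2S}\omega$. Monotonicity, homogeneity and Lemma C.1 then yield $\bar J(\tilde P)\ge\bar J(P)-O(\eta)$. By the choice of $\tilde\omega$ and Lemma C.1 again,

$$
J(\tilde\omega;P)\ge\bar J(P)-O(\eta). \tag{10}
$$

Under $\tilde P$, the policy $b$ has allocation $(\tilde\omega+\eta\tilde\omega_{\rm u})/(1+\eta)$. Apply Lemma C.2(1) both to $b$ and to the uniform policy. This shows that the true allocation of $b$ satisfies

$$
\omega_b\ge(1-O(\eta))\,\tilde\omega+c_0\eta\mathbf 1 \tag{11}
$$

for a constant $c_0>0$.

*Part 4: stopping on time.* Fix an integer $\ell\in[F^\star(P)L,\,2F^\star(P)L]$, and put $t=t_0+\ell\le t_1$. Condition on a pilot as in Part 3. By (11), Lemma C.2(2) applies to the next $\ell$ steps with $h=O(1/\eta)$. Take $y=c_0\eta\ell/2$, which exceeds $h$ for large $L$. Then

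$$
N_t\ge(1-O(\eta))\,\ell\,\tilde\omega>0,
$$

except with probability $O(e^{-c\eta^4\ell})=O(e^{-cL^{1/3}})$.

When (9) also holds, Lemma C.1 and (10) give

$$
J(N_t;P_t)\ge(1-K_0\eta)\,\ell\,\bar J(P),
$$

for a constant $K_0\ge1$ that does not depend on $\ell$. Choose $\ell=\lceil(1+3K_0\eta)F^\star(P)L\rceil$. For large $L$, the right side is at least $L+L^{5/6}>\beta_t$, so the algorithm has stopped by time $t$. Thus

$$
\mathbb P(\tau>t_0+\ell)=O\big(e^{-cL^{1/6}}\big).
$$

*Part 5: the tail.* Let $\delta$ be arbitrary and $t\ge2t_1$. The final uniform phase has lasted at least $t/2$ steps. By Lemma C.1, we can choose a constant $\xi_1>0$ such that $J(\omega_{\rm u};P')\ge J(\omega_{\rm u};P)/2$ whenever $P'$ is $\xi_1$-close to $P$.

By Lemma C.2(2) and (8), with probability $1-O(e^{-ct})$ we have $N_t\ge t\,\omega_{\rm u}/4$, and $P_t$ is $\xi_1$-close to $P$. On this event, $J(N_t;P_t)\ge tJ(\omega_{\rm u};P)/8$, whereas $\beta_t\le\sqrt t+S^2A\log(t+1)$. The former exceeds the latter once $t$ passes a constant. Hence $\mathbb P(\tau>t)=O(e^{-ct})$ for $t\ge2t_1$, uniformly in $\delta$. In particular, the algorithm stops almost surely.

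Combining Parts 4 and 5,

$$
\mathbb E_P[\tau]\le t_0+\ell+2t_1\,O\big(e^{-cL^{1/6}}\big)+O(1)=F^\star(P)\,L+O(L^{5/6}).
$$

For $F=C_\epsilon$, Theorem 4.3 gives the matching lower bound. ∎
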